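\documentclass[aps,pre,reprint,10pt]{revtex4-2}

\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Dl}{\Delta_{\mathrm{lin}}}

\begin{document}

\title{Arrow of Time in the Non-Markovian Copy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A process that copies its own past is built with a direction of time, yet its autocorrelations and dynamical information are the same in both directions. We ask how strong an arrow of time survives in the steady state of the binary copy model, for arbitrary history dependence $\rho(k)$ and fidelity $1/2<\alpha<1$. We prove that the entropy production equals $2(2\alpha-1)^6\sum_{i<j<k}\rho(k)^2[\rho(i)\rho(j)-\rho(k-i)\rho(k-j)]^2$, up to a factor that is bounded above and below uniformly in $\rho$ when $\alpha$ stays away from $1$, and that tends to one as $\alpha\to1/2$. In this range of fidelities, exactly three families of history dependence are reversible, all of finite order. Every other choice produces an arrow of time, but a faint one: at fixed fidelity, the entropy production is at most a constant times the cube of the total dynamical information.
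\end{abstract}

\maketitle

\section{Introduction}

A stationary time series has an arrow of time if a recording can be distinguished statistically from the same recording played backward. The standard measure of this asymmetry is the entropy production, the relative entropy per step between the two~\cite{gaspard,roldan,lynn}. For a Markov chain it is an explicit function of the transition probabilities and the steady state. With long memory, the steady state is rarely known, and it is difficult even to decide whether the entropy production vanishes.

Leighton and Lynn recently proposed the copy model as a testing ground for non-Markovian dynamics~\cite{LL}. Each state is a noisy copy of the state $k$ steps earlier, with $k$ drawn from a tunable distribution $\rho(k)$. They compared two probes of this history dependence, the autocorrelations and the dynamical information~\cite{LL,LL2}. Neither can detect the direction of time, since covariances and block entropies are unchanged by reversal. The copying rule, however, is entirely one-sided. How much of this one-sidedness is visible in the trajectory, and how does the amount depend on $\rho$?

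Processes of this type are also known as discrete autoregressions~\cite{jacobs} and additive Markov chains. The closest earlier work is that of Apostolov \emph{et al.}~\cite{apostolov}, who studied reversibility under the name isotropy. They established it for several classes of chains, including unbiased additive chains of order at most three and, to leading order in the memory strength, weakly correlated ones. Flat history dependence is also known to be reversible~\cite{mayzelis}, and numerical work shows that the related Hawkes processes are hard to tell from their reversals~\cite{cordi}. For autoregressions with independent additive noise, reversibility essentially forces the process to be Gaussian~\cite{weiss}, but that theorem does not apply to copying, where the noise depends on the past. To our knowledge, neither the size of the entropy production nor the full set of reversible $\rho$ has been determined.

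In this article, we determine both for fidelities $1/2<\alpha<1$. A single explicit polynomial in $\rho$ gives the entropy production up to a factor controlled by the fidelity alone, with no assumption on the range, moments, or regularity of $\rho$. We then find all zeros of this polynomial and evaluate it for the stationary examples of Ref.~\cite{LL}. A separate argument shows that mixing steady states of infinite order remain irreversible when copying is perfect.

\section{Non-Markovian Copy Model}

The state $x_t=\pm1$ is obtained by drawing a lag $k\geq1$ from $\rho$ and setting $x_t=x_{t-k}$ with probability $\alpha$, or $x_t=-x_{t-k}$ otherwise. With $\theta\equiv2\alpha-1$ and the kernel $a_k\equiv\theta\rho(k)$, this rule reads
\begin{equation}\label{eq:model}
\av{x_t\,|\,x_{t-1},x_{t-2},\hdots}=F_t\equiv\sum_{k\geq1}a_kx_{t-k}.
\end{equation}
Except in Sec.~\ref{sec:perfect}, we assume $0<\theta<1$.

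The steady state can be built by tracing copies backward, as in perfect simulation~\cite{comets}. Draw independent lags $J_t$, equal to $k\geq1$ with probability $a_k$ and to $0$ with probability $1-\theta$, and independent fair signs $\xi_t$. Set $x_t=x_{t-J_t}$ if $J_t\geq1$, and $x_t=\xi_t$ otherwise. Every line of ancestors ends, so this defines a stationary law $P$ of mean zero. It is the only stationary solution of Eq.~\eqref{eq:model} (Appendix~A.2). We call the process reversible if $(x_{-t})$ also has law $P$.

Fix $\theta_0<1$ and let $\theta\leq\theta_0$. The letter $K$ denotes constants that may change from line to line but depend only on $\theta_0$, and never on $\rho$. We write
\begin{equation}
X\simeq X'\quad\text{if}\quad e^{-K\theta}X'\leq X\leq e^{K\theta}X'.
\end{equation}
Equivalently, the ratio is bounded above and below, and is $1+O(\theta)$ for small $\theta$. We use $\|\cdot\|$ for the root mean square of a random variable, under $P$ unless indicated, and $|\cdot|_2$ for the Euclidean norm of an array.

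\section{Entropy Production, Prediction, and Information}

The entropy production per step is
\begin{equation}
\sigma\equiv\lim_{n\to\infty}\frac1n\left\langle\ln\frac{p(x_1,\hdots,x_n)}{p(x_n,\hdots,x_1)}\right\rangle ,
\end{equation}
where $p$ gives the steady-state probability of a word. Our main result compares it with
\begin{equation}\label{eq:Delta}
\Delta(\rho)\equiv\sum_{1\leq i<j<k}\rho(k)^2\big[\rho(i)\rho(j)-\rho(k-i)\rho(k-j)\big]^2 .
\end{equation}

\textbf{Theorem 1.} \emph{For each $\theta_0<1$ there is a constant $K$ such that, for every distribution $\rho$ and all $0<\theta\leq\theta_0$,}
\begin{equation}\label{eq:main}
2e^{-K\theta}\,\theta^6\Delta(\rho)\leq\sigma\leq2e^{K\theta}\,\theta^6\Delta(\rho).
\end{equation}

The form of $\Delta$ can be anticipated by expanding the log-likelihood $\sum_t\ln(1+x_tF_t)$. The first two orders in $\theta$ give pair couplings, which have no direction. The third order couples four states, at lags $0,i,j,k$, with strength $2a_ia_ja_k$, and reversal exchanges this pattern with $0,k-j,k-i,k$. Theorem~1 says that this first asymmetry controls all the others. Even at high fidelity, higher orders can neither cancel it nor outgrow it.

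The proof does not use this expansion. Instead, we introduce a retrodiction error $\delta$ and a sum $\Dl$ built from linear predictors, and show that
\begin{equation}\label{eq:chain}
\sigma\simeq\tfrac12\delta^2,\qquad\delta^2\simeq4\Dl,\qquad\Dl\simeq\theta^6\Delta(\rho).
\end{equation}
The first relation is proved in Sec.~\ref{sec:retro}, the second in Sec.~\ref{sec:nonlinear} and Appendix~B, and the third in Appendix~C.

\subsection{Retrodiction}\label{sec:retro}

We compare the mirror image of the copying rule with the true conditional mean given the future:
\begin{equation}
G_t\equiv\sum_{k\geq1}a_kx_{t+k},\qquad\hat G_t\equiv\av{x_t\,|\,x_{t+1},x_{t+2},\hdots}.
\end{equation}
The retrodiction error is $\delta\equiv\|\hat G_0-G_0\|$.

Given any values of the last $k$ states, the conditional mean of $x_t$ is within $2\sum_{j>k}a_j$ of $F_t$. Applying the chain rule to the reversed word therefore gives
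\[
n^{-1}\av{\ln p(x_n,\hdots,x_1)}\to\av{\ln[(1+x_0G_0)/2]}.
\]
Applying it to the original word, starting from either end, gives two expressions for the entropy rate:
\begin{equation}\label{eq:h}
-h_\infty=\left\langle\ln\frac{1+x_0F_0}{2}\right\rangle=\left\langle\ln\frac{1+x_0\hat G_0}{2}\right\rangle.
\end{equation}
Let $D(u\|v)$ be the relative entropy between laws on $\{\pm1\}$ with means $u$ and $v$. Then $\sigma=\av{D(\hat G_0\|G_0)}$. Since $\partial_u^2D=1/(1-u^2)$,
\begin{equation}\label{eq:KL}
\frac{(u-v)^2}{2}\leq D(u\|v)\leq\frac{(u-v)^2}{2[1-\max(u^2,v^2)]}.
\end{equation}
Given the past, flipping $x_0$ changes the log-probability of $x_0,\hdots,x_n$ by at most $(2\theta+2\sum_ka_k)/(1-\theta)$. Averaging over the past shows that $|\hat G_0|\leq\tanh[2\theta/(1-\theta)]$. Hence $\sigma\simeq\delta^2/2$.

In particular, $\sigma=0$ exactly when the reversed process obeys Eq.~\eqref{eq:model}. By uniqueness of the steady state, this is equivalent to reversibility.

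\subsection{Linear prediction}

Let $\sum_{j=1}^k\phi^{(k)}_jx_{t-j}$ be the best linear estimate of $x_t$ from the previous $k$ states, and let $b_k\equiv\phi^{(k)}_k$ be the partial autocorrelation. The autocorrelation function is even, so the same coefficients estimate $x_t$ from the next $k$ states. They obey the Durbin--Levinson recursion~\cite{BD},
\begin{equation}\label{eq:levinson}
\phi^{(k)}_j=\phi^{(k-1)}_j-b_k\phi^{(k-1)}_{k-j},\qquad j<k.
\end{equation}

To bound these coefficients we alternate between the forward and backward equations, in the spirit of Ref.~\cite{inoue}. Fix the window $\{1,\hdots,k\}$. For $z>k$ write $x_z=F_z+\epsilon_z$, and for $z\leq0$ write $x_z=G_z+\eta_z$. Repeated substitution gives, for any $z$ outside the window,
\begin{equation}\label{eq:walk}
x_z=\sum_{j=1}^kH_jx_j+\sum_{z'>k}g_{z'}\epsilon_{z'}+\sum_{z'\leq0}g_{z'}\eta_{z'}.
\end{equation}
The coefficients are nonnegative. Each substitution carries total weight $\theta$, so $\sum H_j\leq\theta$ and $\sum g_{z'}\leq1/(1-\theta)$.

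Each $\epsilon_{z'}$ is uncorrelated with earlier states. Because the autocorrelations are even, each $\eta_{z'}$ is uncorrelated with later states. The first sum in Eq.~\eqref{eq:walk} is therefore the best linear estimate of $x_z$. Taking $z=k+1$ shows that $\phi^{(k)}_j\geq a_j$ and $\sum_j\phi^{(k)}_j\leq\theta$, so $\phi^{(k)}\to a$ in $\ell^1$. Equation~\eqref{eq:levinson} now shows that $\phi^{(k)}_j$ is nonincreasing in $k$ and that $1-\sum_j\phi_j^{(k)}=\prod_{i\leq k}(1-b_i)$. Thus
\begin{equation}\label{eq:bounds}
a_j\leq\phi^{(k)}_j\leq b_j,\qquad\sum_kb_k\leq-\ln(1-\theta)\leq K\theta.
\end{equation}

Now consider $k+1$ consecutive states, with first state $y=x_0$, last state $x=x_k$, and interior word $w$. Let $A_k$ and $B_k$ be the best linear estimates of $y$ and $x$ from $w$. By Eq.~\eqref{eq:levinson}, the best linear estimate of $x$ from $(y,w)$ is $B_k+b_k(y-A_k)$, and
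\begin{subequations}\label{eq:quad}
\begin{align}
B_k^2-A_k^2&=\frac{2}{1-b_k^2}\sum_{1\leq i<j<k}\omega^{(k)}_{ij}x_{k-i}x_{k-j},\\
\omega^{(k)}_{ij}&\equiv\phi^{(k)}_i\phi^{(k)}_j-\phi^{(k)}_{k-i}\phi^{(k)}_{k-j}.
\end{align}
\end{subequations}
This quadratic form has mean zero under any stationary law. The variance estimate of Appendix~A.1 therefore gives
\begin{equation}\label{eq:Omega}
\Omega^2\equiv\sum_kb_k^2\|B_k^2-A_k^2\|^2\simeq4\Dl,
\end{equation}
where $\Dl\equiv\sum_kb_k^2|\omega^{(k)}|_2^2$.

\subsection{Nonlinear prediction}\label{sec:nonlinear}

Let $\hat A_k$ and $\hat B_k$ be the true conditional means of $y$ and $x$ given $w$. These differ in general from the truncated sums used in Ref.~\cite{LL}, because the observed states carry information about the unobserved ones. Conditioning Eq.~\eqref{eq:walk} on the window removes each $\epsilon_{z'}$ and replaces each $\eta_{z'}$ by a conditional mean of $\hat G_{z'}-G_{z'}$. Hence
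\begin{equation}\label{eq:close}
\|\hat A_k-A_k\|,\ \|\hat B_k-B_k\|\leq\frac{\delta}{1-\theta}.
\end{equation}

Write the conditional covariance of $x$ and $y$ given $w$ in two ways,
\begin{equation}\label{eq:cov}
(b_k+\psi_k)(1-\hat A_k^2)=(b_k+\tilde\psi_k)(1-\hat B_k^2),
\end{equation}
thereby defining functions $\psi_k$ and $\tilde\psi_k$ of $w$. Since $y$ is binary,
\[
\av{x\,|\,y,w}=\hat B_k+(b_k+\psi_k)(y-\hat A_k),
\]
and the mirror formula holds with $\tilde\psi_k$.

Hold $x$ at a fixed time and let $k$ grow. The difference $\hat B_k-B_k$ starts at zero and tends to zero, since both terms converge to $F$. Its increments are
\[
\psi_k(y-\hat A_k)-b_k(\hat A_k-A_k).
\]
The first terms are martingale differences, and so are orthogonal. By Eqs.~\eqref{eq:bounds} and \eqref{eq:close}, the norms of the second terms sum to at most $K\theta\delta$. If we instead hold $y$ fixed, the same reasoning applies to $\hat A_k-A_k$, whose limit $\hat G-G$ has norm $\delta$. We obtain
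\begin{subequations}\label{eq:munu}
\begin{align}
\Big[\sum_k\av{\psi_k^2(1-\hat A_k^2)}\Big]^{1/2}&\leq K\theta\delta,\\
\bigg|\Big[\sum_k\av{\tilde\psi_k^2(1-\hat B_k^2)}\Big]^{1/2}-\delta\bigg|&\leq K\theta\delta.
\end{align}
\end{subequations}

Equation~\eqref{eq:cov} can be rearranged as
\begin{equation}\label{eq:key}
b_k(\hat B_k^2-\hat A_k^2)=\tilde\psi_k(1-\hat B_k^2)-\psi_k(1-\hat A_k^2).
\end{equation}
By Eq.~\eqref{eq:close}, removing the hats on the left changes it by at most $4b_k\delta/(1-\theta)$ in norm. Also $|\hat B_k|\leq\theta$. Taking the root of the sum of squared norms in Eq.~\eqref{eq:key} and using Eq.~\eqref{eq:munu}, we find
\begin{equation}\label{eq:Omegadelta}
|\Omega-\delta|\leq K\theta\delta.
\end{equation}

This shows that $\Omega\leq K\delta$ for all $\theta\leq\theta_0$, and that $\Omega/\delta=1+O(\theta)$ for small $\theta$. It gives no upper bound on $\delta$ at high fidelity. For that, Appendix~B constructs an exactly reversible process close to the copy process and deduces
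\begin{equation}\label{eq:upper}
\delta^2\leq K\Dl.
\end{equation}
Equations~\eqref{eq:Omega}, \eqref{eq:Omegadelta}, and \eqref{eq:upper} together give $\delta^2\simeq4\Dl$.

\subsection{Dynamical information}

The total dynamical information of Refs.~\cite{LL,LL2} is $I_\mathrm{tot}=\ln2-h_\infty=\av{D(F_0\|0)}$. By Eq.~\eqref{eq:KL} and Appendix~A.1, $I_\mathrm{tot}\simeq\frac12\theta^2|\rho|_2^2$. Expanding the square in Eq.~\eqref{eq:Delta} gives
\begin{align}\label{eq:expand}
\Delta={}&2\sum_{i<j<k}\rho(i)^2\rho(j)^2\rho(k)^2\nonumber\\
&-2\sum_{i<j<k}\rho(i)\rho(j)\rho(k-i)\rho(k-j)\rho(k)^2,
\end{align}
so $\Delta\leq|\rho|_2^6/3$. Theorem~1 then implies, for every $\rho$,
\begin{equation}\label{eq:cubic}
\sigma\leq\tfrac{16}{3}e^{K\theta}I_\mathrm{tot}^3.
\end{equation}
Spreading the history dependence thus erases the direction of time much faster than it erases predictability. Section~\ref{sec:poisson} shows that neither the exponent $3$ nor the coefficient $16/3$ can be improved.

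\section{Finite-Order Processes}

\subsection{Reversible history dependence}

By Theorem~1, the process is reversible exactly when $\Delta(\rho)=0$, a condition that does not involve the fidelity. Its solutions all have finite order.

\textbf{Theorem 2.} \emph{For $1/2<\alpha<1$, the copy process is reversible if and only if one of the following holds.}

(a) \emph{The support of $\rho$ has at most two points, or has the form $\{i,j,i+j\}$. The weights are arbitrary.}

(b) \emph{The support is $\{d,2d,3d,4d\}$, and $\rho(d)=\rho(3d)$.}

(c) \emph{The support is $\{d,2d,\hdots,Nd\}$ with $N\geq5$, and $\rho(d)=\rho(2d)=\cdots=\rho((N-1)d)$.}

\emph{Proof.} Let $k_1<k_2<\cdots$ be the support. We need $\rho(i)\rho(j)=\rho(k-i)\rho(k-j)$ for all $i<j<k$ with $k$ in the support. For $k=k_1$ or $k_2$, both sides vanish. For $k=k_3$, the condition holds exactly when $k_3=k_1+k_2$. This settles supports of at most three points.

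For $k=k_n$ with $n\geq4$, take distinct support points $i,j,l<k$. Then
\[
\rho(i)^2=\frac{[\rho(i)\rho(j)]\,[\rho(i)\rho(l)]}{\rho(j)\rho(l)}=\rho(k-i)^2.
\]
The condition at $k_n$ is therefore equivalent to the mirror symmetry $\rho(i)=\rho(k_n-i)$ for all $i<k_n$.

At $n=4$, this requires $k_4=k_1+k_3=2k_2$. With $d=k_1$, it follows that $k_r=rd$ for $r\leq4$ and that $\rho(d)=\rho(3d)$. For $n\geq5$, induction gives $k_n=k_1+k_{n-1}=nd$. The symmetries at $k_n$ and $k_{n-1}$ then give
\[
\rho((r+1)d)=\rho((n-1-r)d)=\rho(rd),\quad 1\leq r\leq n-2.
\]
An infinite support would carry infinitely many equal weights, which is impossible. Conversely, (b) and (c) have all the required symmetries.\hfill$\square$

Family (a) contains the chains of order at most three treated in Ref.~\cite{apostolov}, but its lags can be arbitrarily long. For $d=1$, family (c) is the noise process of the queue-based channel~\cite{zhong}, which includes the flat case~\cite{mayzelis}. Family (b) is exceptional, with a free weight in its interior that no longer kernel can have.

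\subsection{Delta and binomial history dependence}

Delta history dependence belongs to family (a) and is always reversible. The binomial distribution
\[
\rho(k)=\binom{N-1}{k-1}q^{k-1}(1-q)^{N-k},\qquad0<q<1,
\]
is reversible for $N\leq3$. For $N\geq5$ it never is, since strict log-concavity rules out three equal consecutive weights. For $N=4$,
\begin{equation}
\Delta=2\rho(2)^2\rho(4)^2[\rho(1)-\rho(3)]^2,
\end{equation}
so the arrow of time disappears at the single value $q=(\sqrt3-1)/2$.

\section{Infinite-Order Processes}

Theorem~2 shows that every copy process of infinite order with $1/2<\alpha<1$ is irreversible. We now use Theorem~1 to find the size of the effect.

\subsection{Poisson history dependence}\label{sec:poisson}

Let $\rho(k)=\lambda^{k-1}e^{-\lambda}/(k-1)!$ and $\lambda\to\infty$. Then $|\rho|_2^2\sim(4\pi\lambda)^{-1/2}$ and $\max_k\rho(k)^2=O(1/\lambda)$, so the first term in Eq.~\eqref{eq:expand} is asymptotic to $|\rho|_2^6/3$. The second is exponentially small, because $i$, $k-i$, and $k$ cannot all lie strictly within $\lambda/3$ of $\lambda$. Hence
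\begin{equation}
\Delta\sim\tfrac13|\rho|_2^6\sim\tfrac13(4\pi\lambda)^{-3/2}.
\end{equation}
Thus $\sigma$ is of order $I_\mathrm{tot}^3$ at fixed fidelity, and $\sigma/I_\mathrm{tot}^3\to16/3$ if also $\theta\to0$.

\subsection{Exponential history dependence}

Let $\rho(k)=q(1-q)^{k-1}$ and $z\equiv(1-q)^2$. In terms of the gaps $i$, $j-i$, and $k-j$, both sums in Eq.~\eqref{eq:expand} are products of geometric series:
\begin{subequations}
\begin{align}
\Delta&=\frac{2q^6z^3}{(1-z)(1-z^2)(1-z^3)}-\frac{2q^6z^3}{(1-z^2)^3}\\
&=\frac{2q^6z^4}{(1+z+z^2)(1-z^2)^3}.
\end{align}
\end{subequations}
The entropy production is therefore within constant factors of $\theta^6q^3(1-q)^8$ for all $0<q<1$. It vanishes both in the Markovian limit and in the limit of very long memory.

\subsection{Power-law history dependence}

Let $\rho(k)=k^{-s}/\zeta(s)$ with $s>1$. The term $(i,j,k)=(1,2,4)$ of Eq.~\eqref{eq:Delta} gives $\Delta\geq\frac49\,64^{-s}\zeta(s)^{-6}$. The term $(1,2,3)$ vanishes, and every other triple has $ijk\geq8$. Hence
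\[
\Delta\leq2\cdot64^{1-s}\zeta(s)^{-6}\sum_{i<j<k}(ijk)^{-2}.
\]
The entropy production is therefore within constant factors of $\theta^6\,64^{-s}\zeta(s)^{-6}$, uniformly in $s>1$. Its order of magnitude is set by the first few lags, and it vanishes as $(s-1)^6$ when the tail becomes heaviest.

\subsection{Perfect copying}\label{sec:perfect}

At $\alpha=1$ the constant sequences are steady states, and Theorem~1 does not apply. For power-law dependence with $1<s<3/2$, however, Hammond and Sheffield constructed a stationary state of mean zero that is extremal, and hence mixing~\cite{HS}. Its partial sums scale to fractional Brownian motion, whose increments are reversible. The discrete process is not.

\textbf{Theorem 3.} \emph{If $\alpha=1$ and $\rho$ has infinite support, then no stationary, mixing solution of Eq.~\eqref{eq:model} with mean zero is reversible.}

\emph{Proof.} Suppose that one is. Fix a finite window of consecutive states. Let $f(z)$ be the norm of the difference between the conditional mean of $x_z$ given the window and its best linear estimate. Then $f$ vanishes in the window and, by mixing, at infinity. To the right of the window, $f(z)\leq\sum_k\rho(k)f(z-k)$, and reversibility gives the mirror inequality on the left. A positive maximum would therefore be attained at infinitely many sites, which is impossible. Thus all these conditional means are linear.

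The covariance matrices are nonsingular because the autocorrelations tend to zero~\cite{BD}, so Eq.~\eqref{eq:levinson} still holds. The conditional covariance of $x$ and $y$ given $w$ then equals both $b_k(1-A_k^2)$ and $b_k(1-B_k^2)$.

Suppose first that $b_k\neq0$ infinitely often. Then $A_k^2=B_k^2$ along a subsequence, on which $\|F_k^2-G_0^2\|\to0$. By mixing, $F_0^2$ is constant.

Otherwise $F_0$ equals a linear combination of finitely many past states. Comparison with Eq.~\eqref{eq:model} gives a nontrivial linear relation, which determines a state from its past. Then $F_0^2=1$.

In either case $|F_0|$ is a constant $c$. If $c=1$, then $x_0=x_{-k}$ for every $k$ in the support, contradicting mixing. If $c<1$, arbitrarily long runs of $+1$ have positive probability, and after a long enough run $F_0>c$.\hfill$\square$

\section{Discussion}

For $1/2<\alpha<1$, the strength of the arrow of time in the copy model is fixed, up to fidelity-dependent constants, by one asymmetry of the history dependence. The relevant comparison is between a pair of lags and its mirror image inside a third, longer lag. This explains why at least three lags are needed for irreversibility, why arithmetic relations such as $k=i+j$ can remove it, and why memory of infinite order always produces it. The sixth power of $2\alpha-1$ also explains why weakly correlated chains appear reversible at leading order~\cite{apostolov}.

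Long memory and strong irreversibility are nevertheless different properties. At fixed fidelity, the Poisson, exponential, and power-law families all lose their arrow of time as their memory spreads, at the cubic rate in Eq.~\eqref{eq:cubic}. A recording can thus be far easier to distinguish from independent noise than from its own reversal.

Our results leave the exact prefactor open away from $\alpha=1/2$, and the constants are not controlled as $\alpha\to1$. Theorem~3 is only qualitative. We have also not treated $\alpha<1/2$, where the kernel is negative, or the Elephant Random Walk, whose rule depends on time. Biased noise would allow couplings among three states, and so should lead to a different law.

\section*{End Matter}

\section*{Appendix A: Variance and coupling estimates}

Both estimates hold for any nonnegative kernel $a$ of total mass $\theta\leq\theta_0$. Here and below we use Schur's test: the norm of a nonnegative matrix on $\ell^2$ is at most the geometric mean of its largest row sum and its largest column sum.

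\subsection*{A.1 \,\,\,Linear and quadratic forms}

For summable coefficients, we show that
\begin{subequations}\label{eq:var}
\begin{align}
\Big\|\sum_tc_tx_t\Big\|^2&\simeq|c|_2^2,\label{eq:var1}\\
\mathrm{Var}\Big(\sum_{i<j}c_{ij}x_ix_j\Big)&\simeq|c|_2^2.\label{eq:var2}
\end{align}
\end{subequations}
The innovations $\epsilon_t=x_t-F_t$ are martingale differences with conditional variance $1-F_t^2\in[1-\theta^2,1]$. We have $x_t=\sum_{n\geq0}u_n\epsilon_{t-n}$, where $u$ is the sum of all convolution powers of $a$. Convolution with $u$ has norm at most $1/(1-\theta)$, and its inverse has norm at most $1+\theta$. This proves Eq.~\eqref{eq:var1}.

For $i<j$,
\[
x_ix_j=x_i\epsilon_j+a_{j-i}+\sum_{k\neq j-i}a_kx_ix_{j-k}.
\]
Let $\mathcal T$ be the matrix on pairs of distinct sites that sends $\{i,j\}$ to $\{i,j-k\}$ with weight $a_k$. Its row sums are at most $\theta$. Iterating, the quadratic form equals a constant plus $\sum_{i<j}r_{ij}x_i\epsilon_j$, where $r=c(1-\mathcal T)^{-1}$. Terms with different $j$ are orthogonal, so by Eq.~\eqref{eq:var1} the variance is
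\[
\sum_j\Big\langle(1-F_j^2)\Big(\sum_{i<j}r_{ij}x_i\Big)^2\Big\rangle\simeq|r|_2^2.
\]

The column sums of $\mathcal T$ are at most $2\theta$, so $|c|_2\leq(1+\sqrt2\,\theta)|r|_2$. A path of the pair is determined by the paths of its two members. The entry of $(1-\mathcal T)^{-1}$ from $\{i,j\}$ to $\{s,t\}$ is therefore at most $u_{i-s}u_{j-t}+u_{i-t}u_{j-s}$, with $u_n=0$ for $n<0$. Hence $|r|_2\leq(1-\theta)^{-2}|c|_2$, which proves Eq.~\eqref{eq:var2}.

\subsection*{A.2 \,\,\,Comparison with a perturbed process}

For a continuous function $f$ of the trajectory, let $L_t(f)$ be the largest change in $f$ caused by flipping $x_t$, and let $L(f)=\sum_tL_t(f)$. Let $Q$ be a stationary law under which the conditional mean of $x_t$ given its past is $F_t+e_t$. We show that
\begin{equation}\label{eq:coupling}
\big|\,\|f\|_P-\|f\|_Q\big|\leq K\,L(f)\,\|e_0\|_Q.
\end{equation}
Taking $e=0$ also proves uniqueness of the steady state. The proof controls conditional probabilities of disagreement in mean square, an idea due to Marton~\cite{marton}.

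Given the past of a trajectory $x'$ of $Q$, draw $(J_t,\xi_t)$ as in Sec.~II and generate $x'_t$ by the following rule.

(i) If $|e_t|>(1-\theta)/2$, draw $x'_t$ with the correct mean, independently of $(J_t,\xi_t)$, and call $t$ a fault.

(ii) Otherwise, set $x'_t=x'_{t-J_t}$ if $J_t\geq1$, and $x'_t=\xi_t$ if $J_t=0$. When $J_t=0$ and $\xi_te_t<0$, flip the result with probability $|e_t|/(1-\theta)$, and call $t$ a fault if the flip occurs.

In both cases $x'_t$ has mean $F_t+e_t$. To make the construction stationary, first sample all of $x'$. Then sample $J_t$, $\xi_t$, and the fault mark, independently for different $t$, from their conditional law under the rule given $x'_t,x'_{t-1},\hdots$. The rule then holds given the joint past. In particular, $(J_t,\xi_t)$ is independent of that past, and the trajectory $x$ built from $(J,\xi)$ has law $P$.

Let $\mathcal H$ denote knowledge of either all of $(J,\xi)$ or all of $(J,x')$. In both cases,
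\begin{equation}\label{eq:fault}
\Pr(t\text{ is a fault}\,|\,\mathcal H)\leq\frac{2}{1-\theta}\av{|e_t|\,|\,\mathcal H}.
\end{equation}
For $(J,\xi)$, this follows by conditioning further on the joint past, since later draws are independent of everything up to time $t$. For $(J,x')$, only $J_t$ and the trajectory up to time $t$ matter. In case (ii), Bayes' rule then bounds the probability of a flip by $|e_t|/(1-\theta)$, and in case (i) the bound is trivial.

Let $t_0=0,t_1,t_2,\hdots$ be the line of ancestors of $0$, ending at the first site with $J=0$. We can have $x_0\neq x'_0$ only if one of these sites is a fault. The ancestor $t_n$ exists with probability $\theta^n$. The event $t_n=t$ depends only on lags drawn after time $t$, and so is independent of $e_t$. Thus $e_{t_n}$, set to zero if $t_n$ does not exist, has norm $\theta^{n/2}\|e_0\|_Q$. Since $\mathcal H$ determines the ancestors, Eq.~\eqref{eq:fault} gives
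\[
\big\|\Pr(x_0\neq x_0'\,|\,\mathcal H)\big\|\leq\frac{2\|e_0\|_Q}{1-\theta}\sum_{n\geq0}\theta^{n/2}.
\]

Finally, $|f(x)|\leq|f(x')|+\sum_tL_t(f)\mathbf 1[x_t\neq x'_t]$. Conditioning on $(J,\xi)$ and taking norms gives one direction of Eq.~\eqref{eq:coupling}. Exchanging $x$ and $x'$ and conditioning on $(J,x')$ gives the other.

\section*{Appendix B: A reversible approximation}

Here we prove Eq.~\eqref{eq:upper}. We build a reversible law one order at a time by prescribing the conditional covariance of the two ends of each word, as in vine constructions~\cite{vine}.

\subsection*{B.1 \,\,\,Construction}

We define predictors $f_k$ on words of length $k$, starting from $f_0=0$. For a word $w$ of length $k-1$ with reversal $\bar w$, let $A$ and $B$ be the linear estimates $A_k$ and $B_k$, and put
\begin{align*}
A'&=f_{k-1}(\bar w),\qquad B'=f_{k-1}(w),\\
Z&=|A'-A|+|B'-B|+|A^2-B^2|.
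\end{align*}
Let $\theta_1=(1+\theta_0)/2$ and $M=3/[(1-\theta_1^2)(\theta_1-\theta_0)]$. With the cutoff $\chi=\max(1-MZ,0)$, define
\begin{subequations}\label{eq:vine}
\begin{align}
\Gamma(w)&=b_k\chi\left[1-\tfrac12(A'^2+B'^2)\right],\\
f_k(yw)&=B'+\frac{\Gamma(w)}{1-A'^2}(y-A').
\end{align}
\end{subequations}
Note that $\Gamma(w)=\Gamma(\bar w)$.

We claim that $|f_k|\leq\theta_1$. Assume this for $k-1$. Since $|A'^2-B'^2|\leq2Z$, the slope in Eq.~\eqref{eq:vine} is $b_k\chi(1+\kappa)$ with $|\kappa|\leq Z/(1-\theta_1^2)$. So $f_k$ is a convex combination, with weights $1-\chi$ and $\chi$, of $B'$ and $B'+b_k(1+\kappa)(y-A')$. The latter is within $3Z/(1-\theta_1^2)$ of the linear predictor $B+b_k(y-A)$, whose modulus is at most $\theta_0$. Whenever $\chi>0$ we have $Z<1/M$, and the claim follows. The same expression for the slope gives
\begin{equation}\label{eq:slope}
\left|\frac{\Gamma}{1-A'^2}-b_k\right|\leq Kb_kZ.
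\end{equation}

Moreover, $f_k-B'$ is $b_k$ times a bounded function of $(y,A,B,A',B')$ with Lipschitz constant at most $K$. Hence $L(f_k)\leq(1+Kb_k)L(f_{k-1})+Kb_k$. By Eq.~\eqref{eq:bounds}, the $f_k$ converge uniformly to a function $F'$ of the past, and $L(f_k),L(F')\leq K$.

Define word probabilities by $\pi_0=1$ and $\pi_k(wx)=\pi_{k-1}(w)[1+xf_{k-1}(w)]/2$. If $\pi_{k-1}$ and $\pi_k$ are invariant under reversal, then $\pi_k(yw)=\pi_{k-1}(w)(1+yA')/2$. It follows that
\[
\pi_{k+1}(ywx)=\tfrac14\pi_{k-1}(w)\big[(1+yA')(1+xB')+xy\,\Gamma(w)\big],
\]
which is again invariant. The $\pi_k$ are therefore consistent at both ends, and they define a stationary reversible law $Q$. Its conditional mean is $F'_t$ given the past, and the mirror image $G'_t$ given the future.

\subsection*{B.2 \,\,\,Error of the approximation}

Let $\varepsilon_k$ be the norm under $Q$ of the difference between $f_k$ and the linear predictor of order $k$. This difference is
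\[
(B'-B)-b_k(A'-A)+\left(\frac{\Gamma}{1-A'^2}-b_k\right)(y-A').
\]
Under $Q$, the last term is orthogonal to all functions of $w$. By reversibility, $\|A'-A\|_Q=\|B'-B\|_Q=\varepsilon_{k-1}$. Equation~\eqref{eq:slope} then gives
\[
\varepsilon_k^2\leq(1+Kb_k)\varepsilon_{k-1}^2+Kb_k^2\|B^2-A^2\|_Q^2.
\]

To bound the last norm, note that $\pi_{k-1}$ is also the marginal of the stationary chain of order $k-1$ with conditional mean $f_{k-1}$. We compare this chain with the copy process whose kernel is $\phi^{(k-1)}$, using Eq.~\eqref{eq:coupling}. The perturbation has norm $\varepsilon_{k-1}$, so Eqs.~\eqref{eq:quad} and \eqref{eq:var2} yield
\[
\|B^2-A^2\|_Q\leq K|\omega^{(k)}|_2+K\varepsilon_{k-1}.
\]
Since $\sum_kb_k\leq K$, iteration gives $\varepsilon_k^2\leq K\Dl$ for all $k$. Letting $k\to\infty$,
\[
\|F'_0-F_0\|_Q^2=\|G'_0-G_0\|_Q^2\leq K\Dl.
\]
A second use of Eq.~\eqref{eq:coupling}, now with the kernel $a$, transfers both bounds to $P$:
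\begin{equation}\label{eq:transfer}
\|F'_0-F_0\|^2+\|G'_0-G_0\|^2\leq K\Dl.
\end{equation}

Finally, compute the limit of $n^{-1}\av{\ln\pi_n(x_1,\hdots,x_n)}$ under $P$ by factorizing from either end. This gives $\av{\ln(1+x_0F'_0)}=\av{\ln(1+x_0G'_0)}$. Combining this identity with Eq.~\eqref{eq:h},
\[
\av{D(\hat G_0\|G'_0)}=\av{D(F_0\|F'_0)}.
\]
By Eqs.~\eqref{eq:KL} and \eqref{eq:transfer}, $\|\hat G_0-G'_0\|^2\leq K\Dl$. The triangle inequality now gives $\delta^2\leq K\Dl$.

\section*{Appendix C: From linear predictors to the history dependence}

Here we prove that $\Dl\simeq\theta^6\Delta(\rho)$. We work with arrays indexed by triples $T=\{i<j<l\}$ of positive integers, and call $l$ the level of $T$. Let $R$ act on arrays through the reflection $\{i,j,l\}\mapsto\{l-j,l-i,l\}$, which preserves levels. For a vector $v$, let $m[v](T)=v_iv_jv_l$.

Set $\tau^a=(1-R)m[a]$ and $m_N=m[\phi^{(N)}]$. Let $\tau_N$ be the restriction of $(1-R)m_N$ to level $N$, and let $\tau=\sum_N\tau_N$. Then $\tau(\{i,j,N\})=b_N\omega^{(N)}_{ij}$, and
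\[
|\tau^a|_2^2=\theta^6\Delta(\rho),\qquad|\tau|_2^2=\Dl.
\]
By Eq.~\eqref{eq:bounds}, $\tau$ is absolutely summable. We write $h_+$ for the positive part of an array $h$.

We also need the operator that moves the top point of a triple down to an empty site:
\[
(\mathcal Mh)(T)=\sum_{N>\max T}\ \sum_{i\in T}\phi^{(N)}_{N-i}\,h\big((T\setminus\{i\})\cup\{N\}\big).
\]
Each triple sends out total weight at most $\theta$ and receives at most $3\sum_kb_k$. Hence $\mathcal M$ has norm at most $\theta$ on $\ell^1$ and at most $K\theta$ on $\ell^2$.

\subsection*{C.1 \,\,\,One step of the recursion}

Put $\gamma_N=b_N^2+\sum_{j<N}b_jb_{N-j}$, so that $\sum_N\gamma_N\leq K\theta^2$. We claim that, on levels below $N$,
\begin{equation}\label{eq:step}
m_{N-1}=\kappa_N\big[m_N+\chi_N\mathcal M(\tau_N)_++E_N\big],
\end{equation}
where $1\leq\kappa_N\leq(1-b_N)^{-3}$, $\chi_N\in\{0,1\}$, and
\begin{equation}\label{eq:EN}
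|E_N|_2\leq K\sqrt{\gamma_N}\,|\tau_N|_2.
\end{equation}

For $1\leq j<N$, write $v_j=\phi^{(N)}_j$ and $v^*_j=v_{N-j}$, and abbreviate $b=b_N$ and $\omega=\omega^{(N)}$. Thus $|\tau_N|_2=b|\omega|_2$ and $b^2+\sum_jv_jv_j^*\leq\gamma_N$. Inverting Eq.~\eqref{eq:levinson} gives
\[
\phi^{(N-1)}=\frac{v+bv^*}{1-b^2}.
\]
Let $S=v+v^*$ and $W=v-v^*$. Write $i\nsim j$ if $j\notin\{i,N-i\}$. For such pairs, $W_iS_j=\omega_{ij}+\omega_{i,N-j}$, with $\omega$ extended symmetrically. Therefore
\begin{equation}\label{eq:WS}
\sum_{i\nsim j}W_i^2S_j^2\leq K|\omega|_2^2.
\end{equation}
If $i,j,l$ are distinct, then at least one of $i\nsim j$ and $i\nsim l$ holds.

Let $\mathcal G=\{i:W_i^2\geq S_i^2/2\}$, a set invariant under $i\mapsto N-i$. Let $s_1$ and $s_2$ be the sums of $S_i^2$ over $\mathcal G$ and over its complement. We distinguish two cases.

\emph{Nearly symmetric case, $s_2\geq s_1$.} Outside $\mathcal G$ we have $S_i^2<8v_iv_i^*$, so $|S|_2^2\leq16\gamma_N$. Since $v+bv^*=(1+b)v-bW$, the array $m[v+bv^*]-(1+b)^3m[v]$ is bounded in modulus by $Kb\sum_\mathrm{cyc}|W_i|S_jS_l$. Here the sum runs over the three choices of $i$ in the triple. By Eq.~\eqref{eq:WS}, its norm is at most $Kb|\omega|_2|S|_2$. This proves the claim with $\kappa_N=(1-b)^{-3}$ and $\chi_N=0$.

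\emph{Asymmetric case, $s_2<s_1$.} Now Eq.~\eqref{eq:WS} improves to
\begin{equation}\label{eq:SS}
\sum_{i\nsim j}S_i^2S_j^2\leq K|\omega|_2^2.
\end{equation}
Indeed, pairs with a member in $\mathcal G$ are covered by Eq.~\eqref{eq:WS}. The remaining pairs contribute at most $s_2^2\leq s_1s_2$, which is itself a sum over pairs $i\nsim j$ with $i\in\mathcal G$.

Next, expand
\[
m[v+bv^*]=m[v]+b\sum_\mathrm{cyc}v_i^*v_jv_l+O(b^2S_iS_jS_l).
\]
By Eq.~\eqref{eq:SS}, the last term has norm at most $Kb^2|\omega|_2$. In the middle term, use
\[
v_jv_l=(\omega_{jl})_++\min(v_jv_l,v_j^*v_l^*).
\]
The first part produces exactly $\mathcal M(\tau_N)_+$. The second contributes at most $b\sum_\mathrm{cyc}S_i(v_jv_j^*)^{1/2}(v_lv_l^*)^{1/2}$. Label the indices so that $i\nsim j$, and bound $(v_jv_j^*)^{1/2}$ by $S_j$. Equation~\eqref{eq:SS} then bounds the norm by $Kb|\omega|_2\sqrt{\gamma_N}$. This proves the claim with $\kappa_N=(1-b^2)^{-3}$ and $\chi_N=1$.

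\subsection*{C.2 \,\,\,Summing the recursion}

Let $\Lambda_l=\prod_{N>l}\kappa_N$, so that $1\leq\Lambda_l\leq(1-\theta)^{-3}$. Define $\tilde\tau=\sum_N\tau_N/\Lambda_N$. For a triple of level $l$, divide Eq.~\eqref{eq:step} by $\Lambda_{N-1}$, sum over $N>l$, and use $\phi^{(N)}\to a$. Applying $1-R$ gives the exact identity
\begin{equation}\label{eq:sum}
\tilde\tau=\tau^a+(1-R)\Big[\mathcal M(\chi\tilde\tau_+)+\sum_NE_N/\Lambda_N\Big].
\end{equation}
Here $\chi$ equals $\chi_N$ on level $N$, and $E_N$ vanishes on levels $N$ and above. By Eq.~\eqref{eq:EN} and the Cauchy--Schwarz inequality, the bracket has norm at most $K\theta|\tau|_2$. Therefore
\[
\big||\tau|_2-|\tau^a|_2\big|\leq K\theta|\tau|_2.
\]
This gives $|\tau^a|_2\leq K|\tau|_2$, and a ratio $1+O(\theta)$ for small $\theta$. It remains to show that $|\tau|_2\leq K|\tau^a|_2$ for all $\theta\leq\theta_0$.

\subsection*{C.3 \,\,\,The reverse inequality}

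The term $-R\mathcal M(\chi\tilde\tau_+)$ in Eq.~\eqref{eq:sum} is nonpositive. Dropping it gives, entry by entry,
\[
\tilde\tau_+\leq\mathcal M\tilde\tau_++|\tau^a|+\sum_N(1+R)|E_N|.
\]
Since $\mathcal M$ is a positive contraction on $\ell^1$, iteration yields
\begin{equation}\label{eq:resolvent}
\tilde\tau_+\leq(1-\mathcal M)^{-1}\Big[|\tau^a|+\sum_N(1+R)|E_N|\Big].
\end{equation}

We next show that $(1-\mathcal M)^{-1}$ has norm at most $K$ on $\ell^2$. Let $\Pi(N,i)=\phi^{(N)}_{N-i}$ for $0\leq i<N$, and let $U=\sum_{n\geq0}\Pi^n$. The prediction residuals $x_N-\sum_i\Pi(N,i)x_i$ are uncorrelated and have variance at least $1-\theta^2$. The matrix $U$ recovers the states from these residuals, so Eq.~\eqref{eq:var1} gives
\[
(1-\theta^2)|cU|_2^2\leq\Big\|\sum_Nc_Nx_N\Big\|^2\leq K|c|_2^2.
\]
Thus $U$ is bounded. A path of a triple under $\mathcal M$ is determined by the paths of its three members. Hence $(1-\mathcal M)^{-1}$ is dominated entrywise by $U\otimes U\otimes U$ acting on symmetric arrays, and is bounded as well.

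Let $y_l^2=\sum_{N\geq l}|\tau_N|_2^2$. Since $R\tau=-\tau$, the positive part carries half of the squared norm on each level. The operator $(1-\mathcal M)^{-1}$ never raises a level, so Eqs.~\eqref{eq:EN} and \eqref{eq:resolvent} imply
\begin{equation}\label{eq:volterra}
y_l\leq K_1|\tau^a|_2+K_1\sum_{N>l}\sqrt{\gamma_N}\,|\tau_N|_2,
\end{equation}
for a fixed constant $K_1$ depending only on $\theta_0$.

Set $l_0=\infty$ and $y_\infty=0$. Let $l_{r+1}$ be the smallest $l\geq1$ for which $\sum_{l<N<l_r}\gamma_N\leq(2K_1)^{-2}$. Each step lowers $l_r$. Unless $l_{r+1}=1$, the sum of $\gamma_N$ over $l_{r+1}\leq N<l_r$ exceeds $(2K_1)^{-2}$, so the sequence reaches $1$ in at most $1+4K_1^2\sum_N\gamma_N\leq K$ steps. Splitting the sum in Eq.~\eqref{eq:volterra} at $l_r$ and applying the Cauchy--Schwarz inequality to each part,
\[
y_{l_{r+1}}\leq K_1|\tau^a|_2+\tfrac12y_{l_{r+1}}+Ky_{l_r}.
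\]
After at most $K$ iterations we obtain $|\tau|_2=y_1\leq K|\tau^a|_2$. This establishes the last relation in Eq.~\eqref{eq:chain} and completes the proof of Theorem~1.

\end{document}
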